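# Conditional Coverage for Nonparametric Mixtures of Regressions: Optimal Prediction Sets and the Moment Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction with a Dirichlet process mixture of regressions aims at short prediction sets when the latent clusters are unknown. Its coverage guarantee holds only on average over the new covariate. We show that the same mixture model permits finite-sample coverage at **every** covariate value, for every mixing distribution and every design, with no moment, support or smoothness condition. In fixed dimension, this guarantee is compatible with asymptotically oracle length. In high dimension it has a price, which we determine exactly. With $d$ binary covariates and $n=d^\kappa$ observations from a Gaussian linear regression, where $2m<\kappa<2m+2$, the optimal length equals the value of a Chebyshev problem with $2m$ moments. Below $n=d^2$, bounded length is impossible. For bounded normal mixtures and arbitrary covariates, coming within $\epsilon$ of the oracle length takes $d^{\Theta(1/\epsilon)}$ observations in the worst case.

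## 1 Introduction

Given observations $(X_i,Y_i)_{i\le n}$ in $\mathbb R^d\times\mathbb R$, conformal prediction returns a set $C$ with

$$\mathbb P(Y_{n+1}\in C(X_{n+1}))\ge1-\alpha. \tag{1}$$

Hoff (2023) showed how a correct Bayesian model makes such sets optimally short. Conformal nonparametric Bayes (CNB; Anonymous, n.d.) seeks this optimality without knowing the model, by scoring with a Dirichlet process mixture of regressions. It is motivated by high-stakes decisions in populations with latent clusters.

For a decision about one individual, the desired guarantee is

$$\mathbb P\big(Y_{n+1}\in C(x_{n+1})\mid X_{1:n+1}=x_{1:n+1}\big)\ge1-\alpha\quad\text{for all }x_{1:n+1}. \tag{2}$$

Without a model, (2) forces infinite expected length (Vovk, 2012; Lei & Wasserman, 2014). For a single Gaussian regression, the classical $t$-interval achieves it. The linear-kernel model of CNB lies between these cases. It allows infinitely many clusters, arbitrarily steep slopes and arbitrary noise, but its cluster weights do not depend on the covariate. We show that this structure is enough for (2), and we find how short the sets can be.

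**Contributions:** We construct two rules that satisfy (2) for all mixtures of linear regressions. The first attains the oracle length for every mixing distribution and covariate law in fixed dimension. The second attains the best possible length in high dimension, including the constant. For a Gaussian regression with unit noise and uniform covariates in $\{-1,1\}^d$, that length is a staircase in $\kappa=\log n/\log d$:

| Sample size exponent | Optimal length as $d\to\infty$ |
|---|---|
| $\kappa<2$ | $\infty$ |
| $2<\kappa<4$ | $4/(3\sqrt\alpha)$, for $\alpha\le1/3$ |
| $2m<\kappa<2m+2$ | $L_m=\text{oracle length}+\Theta(1/m)$ |

The constants $L_m$ are defined in (4). On the same data, the $t$-interval has oracle length once $\kappa>1$. The staircase is therefore the exact cost of allowing for unknown clusters.

## 2 Preliminaries

Throughout, $\alpha\in(0,1)$ is fixed, $Pf=\int f\,dP$, and $q_\pm=\max(\pm q,0)$. The variable $Z$ is standard normal, and $z>0$ solves $\mathbb P(|Z|\le z)=1-\alpha$.

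### 2.1 Mixtures of regressions

Let $G$ be any probability measure on the affine functions $\ell:\mathbb R^d\to\mathbb R$. The model is

$$Y_i=\ell_i(X_i),\qquad \ell_1,\dots,\ell_{n+1}\overset{iid}\sim G\ \text{ independently of the covariates}. \tag{3}$$

Write $G_x$ for the law of $\ell(x)$. Noise can be absorbed into the intercept, so (3) contains every mixture $\int\mathcal N(\beta_0+\beta^\top x,\sigma^2)\,dP(\beta_0,\beta,\sigma)$. In particular, it contains every draw from the Dirichlet process mixture with this kernel. Random covariates are always taken to be i.i.d.

### 2.2 Randomized sets and oracle length

A rule maps the sample and a test point $x$ to a *profile* $\varphi:\mathbb R\to[0,1]$. It reports $C=\{y:\varphi(y)>U\}$, with $U$ independent and uniform on $[0,1)$. Its length, averaged over $U$, is $\mathcal V=\int\varphi$. Every randomized set has a profile with the same coverage and length, namely its inclusion probability. Put

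$$V_\beta(P)=\inf\Big\{\int\varphi:\ P\varphi\ge\beta\Big\},\qquad V^*(P)=V_{1-\alpha}(P).$$

The oracle length at $x$ is $V^*(G_x)$. The map $\beta\mapsto V_\beta(P)$ is nondecreasing, convex and finite on $[0,1)$, hence continuous on $(0,1)$.

### 2.3 Moment lengths

Let $\mathcal Q_m$ be the set of univariate polynomials of degree at most $2m$ with $q\le1$ on $\mathbb R$. Define

$$L_m(P)=\inf\Big\{\int q_+:\ q\in\mathcal Q_m,\ Pq\ge1-\alpha\Big\},\qquad L_m=L_m(\mathcal N(0,1)). \tag{4}$$

A feasible $q_+$ has coverage at least $1-\alpha$ under every law that shares the first $2m$ moments of $P$. We have $L_m(\mathcal N(\mu,\sigma^2))=\sigma L_m$ and $L_0=\infty$.

For $m=1$, it suffices to consider $q(y)=h-(h-1+\alpha)y^2$ with $1-\alpha<h\le1$. Its length is $\frac43h^{3/2}(h-1+\alpha)^{-1/2}$. When $\alpha\le1/3$, the minimum is at $h=1$, so $L_1=4/(3\sqrt\alpha)$.

### 2.4 Related works

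The limits of distribution-free conditional coverage are developed further by Barber et al. (2021) and Tibshirani et al. (2026). Guan (2023) and Gibbs et al. (2025) obtain relaxed guarantees. Min et al. (2026) and Conrad et al. (2026) bound the conditional coverage error under regularity assumptions. Chernozhukov et al. (2009) give finite-sample inference when a conditional quantile is parametric, which (3) does not imply.

The closest work concerns random coefficient regression, the classical name for (3). Beran & Hall (1992) and Beran & Millar (1994) estimate $G$, and Beran (1995) constructs prediction intervals from such estimates. Javanmard et al. (2022) treat high-dimensional mixtures of experts. These coverage guarantees are asymptotic. We know of no earlier rule that satisfies (2) over all of (3) with oracle length, and of no earlier determination of the optimal length under this requirement.

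Several of our tools come from elsewhere:

- Moment duality is classical (Karlin & Studden, 1966). It underlies the robust intervals of Armstrong et al. (2022) and the testable learners of Gollakota et al. (2023).
- Our lower bound places the hidden-direction construction of Diakonikolas et al. (2017) on the latent slopes. There, it gives an information-theoretic obstruction instead of a computational one.
- We use volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023), peeling (Varadarajan & Xiao, 2012) and the small-ball method (Koltchinskii & Mendelson, 2015).
- Our polynomial estimates use the mollification of Diakonikolas et al. (2010) and a bound of the type studied by Ganzburg (2002).

A staircase in the polynomial degree also occurs in kernel regression (Ghorbani et al., 2021). That result describes particular estimators, whereas ours constrains every valid rule.

### 2.5 Problem setup

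We address three questions.

(i) Can an informative rule satisfy (2) for every $G$?

(ii) Can such a rule attain $V^*(G_x)$ asymptotically?

(iii) How short can it be when $n$ is polynomial in $d$?

Upper bounds on length will hold with high probability. Bounds in expectation are impossible in general. If $x$ lies outside the affine span of the training covariates, then $\ell(x)$ can be shifted arbitrarily without changing the data, and (2) forces infinite mean length. Our lower bounds survive the removal of any event of vanishing probability, so they can be compared with the upper bounds.

## 3 Two conditionally valid rules

Both rules rest on a deterministic inequality that relates $\ell(x)$ to $\ell(x_1),\dots,\ell(x_n)$ for every affine $\ell$. Integrating it over $G$ transfers information from the training points to $x$.

### 3.1 The local rule

Call a set $J$ of training indices *$\Gamma$-lacunary* if, for every $b\in\mathbb R^d$,

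$$\#\{j\in J:\ 1\le|b^\top(x_j-x)|\le\Gamma\}\le d .$$

On such a set, almost all values of an affine function are either very close to its value at $x$ or very far from it.

1. Let $r$ be the largest positive integer for which there is a $(1+2r^4)$-lacunary set $J$ of size $r^4$ with $|x_j-x|\le1/r$ for all $j\in J$. Choose $J$ from the covariates alone.
2. Divide $[-r,r)$ into $2r^2$ cells of length $1/r$. Find a shortest union $A$ of cells that contains at least a fraction $1-\alpha+(d+2)/r$ of the responses $(Y_j)_{j\in J}$.
3. Report the $r^{-3}$-neighborhood $A^+$ of $A$. If $r$ or $A$ does not exist, report $\mathbb R$.

### 3.2 The moment rule

For $q\in\mathcal Q_m$, the function $x\mapsto q(\ell(x))$ is a polynomial of degree at most $2m$. This suggests estimating $G_xq$ by a weighted sum of the $q(Y_j)$. The obstacle is that $G$ may have no moments, and rare extreme clusters may be absent from the sample. Condition (b) below controls their influence.

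Call a pair $(c,s)\in\mathbb R^n\times\{1,\dots,n\}$ *admissible for $m$* if:

(a) $\sum_jc_jg(x_j)=g(x)$ for every polynomial $g$ on $\mathbb R^d$ of degree at most $2m$;

(b) every affine $\ell$ with $|\ell(x_j)|>1$ for fewer than $s$ indices $j\le n$ satisfies $|\ell(x_j)|\le\sqrt{2d+2}$ whenever $c_j\ne0$.

Put $t=\log(7n^3)$ and

$$\lambda=\frac{\|c\|_1}{s}+(8d+8)^m\|c\|_\infty,\qquad \Delta_m=\min_{(c,s)}\Big\{(4m+2)\sqrt{2t}\,\|c\|_2+t\lambda\Big\}.$$

Let $c^{(m)}$ be minimizing weights. They depend only on the covariates. If no pair is admissible, set $\Delta_m=\infty$ and skip this $m$.

The rule takes a cutoff $M>0$ as input. Write $\|q\|_M=\max_{|y|\le M}|q(y)|$. Call $q$ *certified* if, for some $1\le m\le n$, we have $q\in\mathcal Q_m$ and

$$\sum_jc^{(m)}_jq(Y_j)-\Delta_m\|q\|_M\ \ge\ 1-\alpha+1/n. \tag{5}$$

If $\max_j|Y_j|>M$ or no polynomial is certified, report $\mathbb R$. Otherwise use the profile $q_+$ of a certified polynomial, chosen measurably with length within $1/n$ of the infimum. Given the weights, this is a convex problem in $2m+1$ variables for each $m$.

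### 3.3 Keeping the conformal guarantee

Guarantee (1) can be retained even when (3) fails. Hold out $N$ observations and run the moment rule at a level $\alpha'<\alpha$, with an independent $U$ for each prediction. Replace its output by $\mathbb R$ if it misses more than $\alpha(N+1)-1$ held-out responses. This is split conformal prediction with a binary score, so (1) holds for all i.i.d. data.

Under (3), the proof of Theorem 1 bounds the miss rate given the training data by $\alpha'+O_{\mathbb P}(1/n)$. The replacement therefore has vanishing probability as $n,N\to\infty$.

### 3.4 The choice of kernel

Polynomial kernels and fixed learned representations are covered by taking their feature vector as the covariate. This is one reason to allow arbitrary covariate laws. Families whose mean functions can change arbitrarily on vanishing neighborhoods of $x$ remain subject to the classical impossibility argument.

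## 4 Theoretical results

**Theorem 1 (Conditional validity).** *For every $n\ge1/\alpha$, every $d$, every $G$ and every cutoff $M$, both rules satisfy (2).*

The test point is arbitrary, so the guarantee persists under any covariate shift, with or without overlap.

**Theorem 2 (Oracle length for every mixture).** *Fix $d$, any $G$ and any covariate law. At every $x$ in the support of the covariate law, the local rule satisfies $\mathcal V\to V^*(G_x)$ in probability as $n\to\infty$.*

The law $G_x$ may be multimodal, singular or arbitrarily heavy-tailed.

We next let $d\to\infty$, allowing $G$ and the covariate law to depend on $d$. Call the covariates *regular* if for each $k$ there is $a_k>0$, independent of $d$, such that every polynomial $g$ of degree at most $k$ satisfies

$$\|g(X)\|_2<\infty,\qquad \mathbb P\big(|g(X)|\ge a_k\|g(X)\|_2\big)\ge a_k .$$

By the Paley–Zygmund inequality, it suffices that $\|g(X)\|_4\le C_k\|g(X)\|_2<\infty$. This holds for the uniform law on $\{-1,1\}^d$ (O'Donnell, 2014) and for all log-concave laws (Carbery & Wright, 2001).

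**Theorem 3 (Achievable length).** *Fix $m\ge1$ and $K,\kappa,\epsilon>0$. Suppose that $d\to\infty$, $n\ge d^\kappa$ and $\mathbb Ee^{|Y|/K}\le2$. Suppose also that either the covariates are regular and $\kappa>2m$, or they are arbitrary and $\kappa>3m$. Then the moment rule with $M=\log^2n$ satisfies*

$$\mathbb P\big(\mathcal V\le L_m(G_{X_{n+1}})+\epsilon\big)\to1 .$$

For the converse, let $X$ be uniform on $\{-1,1\}^d$ or standard normal. Fix $\sigma>0$, take any $b\in\mathbb R^d$, and let $G^0$ be the law of

$$\ell(x)=b^\top x+\sigma W^\top x/\sqrt d,\qquad W\sim\mathcal N(0,I_d). \tag{6}$$

Thus $G^0_x=\mathcal N(b^\top x,\sigma^2|x|^2/d)$. On the cube, these data are exactly those of an ordinary Gaussian regression with noise variance $\sigma^2$.

**Theorem 4 (Matching lower bound).** *Fix $m\ge0$ and let $n=o(d^{2m+2})$. Consider any rules satisfying*

$$\mathbb P(Y_{n+1}\in C\mid X_{n+1}=x)\ge1-\alpha$$

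*for every $x$ in the covariate support and every finite mixture of Gaussian linear regressions. Then under $G^0$, for any events $E_d$ determined by the sample and $X_{n+1}$ with $\mathbb P(E_d)\to1$,*

$$\liminf_{d\to\infty}\mathbb E[\mathcal V\,\mathbf 1_{E_d}]\ge\sigma L_m .$$

The hypothesis is weaker than (2), since it averages over the training covariates. The rules may also use $b$, $\sigma$ and the covariate law. Taking $E_d=\{\mathcal V\le v\}$ shows that $\mathbb P(\mathcal V\le v)\to1$ is impossible for any $v<\sigma L_m$.

**Corollary 5 (The moment staircase).** *Under (6) with $|b|$ bounded, let $n=\lceil d^\kappa\rceil$ with $2m<\kappa<2m+2$. The optimal asymptotic length is exactly $\sigma L_m$. For $m\ge1$, the moment rule has $\mathcal V\le\sigma L_m+o_{\mathbb P}(1)$. For $m\ge0$, no valid rule does better in the sense of Theorem 4.*

One rule attains every step, without knowing $\kappa$, $b$, $\sigma$ or the covariate law. At $\alpha=0.05$, the optimum is $5.96\sigma$ throughout $2<\kappa<4$, against an oracle length of $3.92\sigma$.

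Finally, we quantify how the steps approach the oracle. For $R\ge1$, let $\mathcal P_R$ be the set of all mixtures of laws $\mathcal N(\mu,\sigma^2)$ with $|\mu|\le R$ and $1/R\le\sigma\le R$.

**Theorem 6 (The price of near-oracle length).** *There are positive constants $C=C(\alpha,R)$ and $c=c(\alpha)$ such that the following hold.*

*(a) For all $m\ge1$, we have $c/m\le L_m-2z\le C/m$.*

*(b) Let the covariate law be arbitrary, let $G_X\in\mathcal P_R$ almost surely, and let $n\ge(2d)^C$. With probability at least $1-2n^{-1/5}$, the moment rule with $M=8R\sqrt{\log n}$ satisfies*

$$\mathcal V\le V^*(G_{X_{n+1}})+C\,\frac{\log(2d)}{\log n}.$$

*(c) Let $X$ be uniform on the cube, let $Y\sim\mathcal N(0,1)$ be independent of $X$, and let $n=\lceil d^\kappa\rceil$. Any rules and events as in Theorem 4 satisfy $\liminf\mathbb E[\mathcal V\mathbf 1_{E_d}]\ge2z+c/\kappa$.*

Hence $(2d)^{O(1/\epsilon)}$ observations suffice for excess length $\epsilon$ under every covariate law. For fixed small $\epsilon$ and large $d$, $d^{\Omega(1/\epsilon)}$ observations are necessary.

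## 5 Discussion

Linear clusters with weights independent of the covariate support finite-sample conditional coverage, with no restriction on their number, size or noise. This guarantee has no asymptotic cost in fixed dimension. In high dimension, it limits the usable information to finitely many moments. In particular, under (6) with polynomial $n$, any method that attains the oracle length must undercover at some covariate value for some finite mixture. This applies to CNB and to every other choice of conformity score.

The results have limits. Conditional validity relies on (3), and Section 3.3 retains only marginal validity outside it. The local rule can converge very slowly, and we make no claim about running time. The matching constant is proved for the truths (6). We do not treat the critical sizes $n\asymp d^{2m}$, and we leave open whether the exponent $3m$ is necessary for arbitrary covariates.

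## References

Anonymous. CNB: A Bayesian nonparametric approach to optimal conformal prediction. Manuscript under review, n.d.

T. Armstrong, M. Kolesár, and M. Plagborg-Møller. Robust empirical Bayes confidence intervals. *Econometrica*, 2022.

R. F. Barber, E. Candès, A. Ramdas, and R. Tibshirani. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021.

R. Beran. Prediction in random coefficient regression. *J. Statist. Plann. Inference*, 1995.

R. Beran and P. Hall. Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.*, 1992.

R. Beran and P. W. Millar. Minimum distance estimation in random coefficient regression models. *Ann. Statist.*, 1994.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

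V. Chernozhukov, C. Hansen, and M. Jansson. Finite sample inference for quantile regression models. *J. Econometrics*, 2009.

A. Conrad, R. Isaev, D. Belomestny, E. Moulines, and S. Samsonov. Beyond marginal validity: Finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.

I. Diakonikolas, D. Kane, and J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

M. Ganzburg. Limit theorems for polynomial approximation with Hermite and Freud weights. *Approximation Theory X*, 2002.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

I. Gibbs, J. Cherian, and E. Candès. Conformal prediction with conditional guarantees. *JRSS B*, 2025.

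A. Gollakota, A. Klivans, and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*, 2023.

L. Guan. Localized conformal prediction: A generalized inference framework for conformal prediction. *Biometrika*, 2023.

E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.

A. Javanmard, S. Shao, and J. Bien. Prediction sets for high-dimensional mixture of experts models. arXiv:2210.16710, 2022.

S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

J. Lei and L. Wasserman. Distribution-free prediction bands for non-parametric regression. *JRSS B*, 2014.

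Y. Min, L. Peng, and C. Zou. A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. Tibshirani, R. F. Barber, and A. Ramdas. Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310, 2026.

K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

V. Vovk. Conditional validity of inductive conformal predictors. *ACML*, 2012.

## A Proofs of the main results

### A.1 Proof of Theorem 1

Condition on all covariates. The responses are then independent, with $Y_j\sim G_{x_j}$.

**The local rule.** We may assume that $r$ exists and $(d+2)/r\le\alpha$, since otherwise the output is always $\mathbb R$. Let $\widehat P$ be the empirical law of $(Y_j)_{j\in J}$, and let $\bar P=r^{-4}\sum_{j\in J}G_{x_j}$. Summing over cells $I$, put $D=\sum_I|\widehat P(I)-\bar P(I)|$. Then

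$$\mathbb ED\le\sum_I\sqrt{\bar P(I)/r^4}\le\sqrt2/r. \tag{7}$$

Let $A$ be any nonempty union of cells, and suppose that $\ell(x)\notin A^+$. Put $\delta=\operatorname{dist}(\ell(x),A)\ge r^{-3}$. Every $j$ with $\ell(x_j)\in A$ satisfies

$$\delta\le|\ell(x_j)-\ell(x)|\le\delta+2r\le(1+2r^4)\delta .$$

By lacunarity, at most $d$ such indices lie in $J$. Hence, for every affine $\ell$,

$$\mathbf 1\{\ell(x)\in A^+\}\ge r^{-4}\sum_{j\in J}\mathbf 1\{\ell(x_j)\in A\}-d/r^4 .$$

Integrating gives $G_x(A^+)\ge\bar P(A)-d/r^4$ for all $A$. The reported set therefore satisfies

$$G_x(C)\ge1-\alpha+2/r-D, \tag{8}$$

which is also true when $C=\mathbb R$. Taking expectations and using (7) proves (2).

**The moment rule.** Chebyshev's extremal inequality gives, for $\deg q\le2m$,

$$|q(y)|\le(2|y|/M)^{2m}\|q\|_M\qquad(|y|\ge M). \tag{9}$$

Write $\tilde q(y)=q(y)\mathbf 1\{|y|\le M\}$. Let $(c,s)$ be admissible. For affine $\ell$, let $S=\{j:|\ell(x_j)|>M\}$. We claim that

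$$q_+(\ell(x))\ge\sum_jc_j\tilde q(\ell(x_j))-\lambda\|q\|_M|S|. \tag{10}$$

If $|S|\ge s$, the right side is at most $(\|c\|_1-\lambda s)\|q\|_M\le0$, so (10) holds.

If $|S|<s$, apply condition (b) to $\ell/M$. Together with (9), it gives $|q(\ell(x_j))|\le(8d+8)^m\|q\|_M$ whenever $c_j\ne0$. By condition (a),

$$q(\ell(x))=\sum_jc_j\tilde q(\ell(x_j))+\sum_{j\in S}c_jq(\ell(x_j)),$$

and (10) follows again.

All terms in (10) are bounded, so it can be integrated over any $G$. With $\pi=\sum_j\mathbb P(|Y_j|>M)$, this gives

$$G_xq_+\ge\sum_jc_jG_{x_j}\tilde q-\lambda\pi\|q\|_M. \tag{11}$$

Expand $q(y)=\sum_{i\le2m}a_iT_i(y/M)$ in Chebyshev polynomials. Then $|a_i|\le2\|q\|_M$. Apply Hoeffding's inequality to each of the $2m+1$ truncated basis functions. Outside an event of probability $(4m+2)e^{-t}$, simultaneously for all $q$ of degree at most $2m$,

$$\Big|\sum_jc_j^{(m)}\big(\tilde q(Y_j)-G_{x_j}\tilde q\big)\Big|\le(4m+2)\sqrt{2t}\,\|c^{(m)}\|_2\|q\|_M. \tag{12}$$

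Moreover, if $\pi>t$, then $\mathbb P(\max_j|Y_j|\le M)\le e^{-t}$.

Let $\mathcal E$ be the event that (12) holds for all $m\le n$, and that either $\pi\le t$ or $\max_j|Y_j|>M$. Then

$$\mathbb P(\mathcal E^c)\le(2n^2+4n+1)e^{-t}\le1/n .$$

On $\mathcal E$, either the output is $\mathbb R$, or (5), (11) and (12) apply to the chosen polynomial. In both cases $G_x\varphi\ge1-\alpha+1/n$. Since $1/n\le\alpha$, the coverage is at least $(1-1/n)(1-\alpha+1/n)\ge1-\alpha$. ∎

### A.2 Proof of Theorem 2

We first show that $r\to\infty$ almost surely. Almost surely, every neighborhood of $x$ contains $X_j$ for infinitely many $j$.

Fix $\Gamma$, and choose vectors $v=X_j-x$ with distinct indices one at a time. Require that, whenever the new vector lies in the span of a subset of its predecessors, it has a representation in that subset with coefficients of $\ell_1$ norm less than $1/\Gamma$. There are finitely many subsets, so every sufficiently short vector qualifies.

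Among any $d+1$ chosen vectors, one lies in the span of the earlier ones among them, where the empty span is $\{0\}$. If $|b^\top v|\le\Gamma$ on those earlier vectors, then $|b^\top v|<1$ on this one. Thus every neighborhood of $x$ contains arbitrarily large $\Gamma$-lacunary sets, and $r\to\infty$.

Fix $\epsilon>0$. There is a finite union $O$ of bounded open intervals with

$$G_x(O)>1-\alpha,\qquad |O|<V^*(G_x)+\epsilon .$$

To construct it, use continuity of $V_\beta$ to choose a profile with both strict inequalities. Replace it by a superlevel set, of the same length, of the density of the absolutely continuous part of $G_x$, splitting ties if needed. Add a null set carrying the singular part. These steps do not decrease coverage. Enlarge the result slightly to an open set, and keep finitely many of its components.

Since each $\ell$ is continuous, $G_{x'}\Rightarrow G_x$ as $x'\to x$. Hence $\liminf\bar P(O)\ge G_x(O)$. By (7), $D\to0$ in probability. With probability tending to one, the union of the cells meeting $O$ is therefore eligible in step 2. Its length tends to $|O|$, and step 3 adds at most $4/r$. This proves the upper bound.

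The lower bound follows from (8) and continuity of $V_\beta$. ∎

### A.3 Proof of Theorem 3

The first lemma is a known volumetric spanner bound. We include its short proof.

**Lemma 7.** *Every finite family in $\mathbb R^p$ has a subfamily $B$ of size at most $2p$ such that each other member equals $\sum_{u\in B}\gamma_uu$ with $\|\gamma\|_2\le1$.*

*Proof.* Assume that the family has more than $2p$ members, and work in its span. Choose $B$ of size $2p$ to maximize $\det A$, where $A=\sum_{u\in B}uu^\top$. For another member $v$, put $A'=A+vv^\top$ and $w=v^\top A^{-1}v$.

Deleting $u$ from $B\cup\{v\}$ multiplies $\det A'$ by $1-u^\top A'^{-1}u$. Thus $v$ minimizes $u^\top A'^{-1}u$ among $2p+1$ numbers whose sum is at most $p$. It follows that $w/(1+w)=v^\top A'^{-1}v<1/2$, so $w<1$. Take $\gamma_u=u^\top A^{-1}v$, for which $\|\gamma\|_2^2=w$. ∎

**Lemma 8.** *(a) Let $\eta\in(0,1)$ and suppose that $\xi=(8d+8)^{3m}/(\eta n)\le1$. For every covariate law, $\mathbb P(\Delta_m>10mt\sqrt\xi)\le\eta$.*

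*(b) For regular covariates, fixed $m$ and $d^{2m}/n\to0$, we have $\Delta_m=O_{\mathbb P}\big(t\sqrt{d^{2m}/n}\big)$.*

*Proof.* Let $p=\binom{d+2m}{2m}\le(d+1)^{2m}$ be the number of monomials of degree at most $2m$.

Apply Lemma 7 to the vectors $(1,x_j)$, remove the resulting block, and repeat until $s$ blocks have been removed. An affine function exceeding $1$ in absolute value at fewer than $s$ points of these blocks is bounded by $1$ on some block. By Cauchy–Schwarz, it is then bounded by $\sqrt{2d+2}$ on all remaining points. So if the blocks consist of training points, weights supported outside them satisfy admissibility condition (b).

(a) Perform this removal on all $n+1$ covariates, with $s=\lfloor\eta n/(4d+4)\rfloor$. From the remainder, remove $k=\lfloor\eta n/(4p)\rfloor$ further blocks by applying Lemma 7 to the monomial vectors in $\mathbb R^p$. At most $\eta n$ points are removed in total.

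Take any surviving point as the test point. Each of the last $k$ blocks reproduces polynomials at that point, with weights of Euclidean norm at most one. The average $c$ of these weight vectors is admissible, and

$$\|c\|_2^2\le1/k,\qquad\|c\|_\infty\le1/k,\qquad\|c\|_1\le\sqrt{2p}.$$

Since $\xi\le1$, we have $k\ge\eta n/(8p)$ and $s\ge\eta n/(8d+8)$. Hence $\|c\|_2^2\le\xi$ and

$$\lambda\le\frac{(8d+8)\sqrt{2p}+8p(8d+8)^m}{\eta n}\le\xi .$$

So $\Delta_m\le10mt\sqrt\xi$ for all but $\eta n$ choices of the test index. Exchangeability gives (a).

(b) Put $a=a_{2m}$. Remove $s=\lfloor an/(8d+8)\rfloor$ blocks from the training covariates, and let $J$ be the remaining indices. At most $an/4$ indices are removed.

The sets $\{|g|\ge u\}$, with $\deg g\le2m$ and $u\ge0$, have VC dimension $O(p)=o(n)$. By the VC uniform law, with probability tending to one, every such $g$ satisfies $|g(X_j)|\ge a\|g(X)\|_2$ for at least $an/2$ indices. On this event,

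$$\sum_{j\in J}|g(X_j)|\ge a^2n\|g(X)\|_2/4 .$$

Let $H(x)$ be the sum of squares of an $L^2$-orthonormal basis of these polynomials. Then $\mathbb EH(X)\le p$. Almost surely, $|g(X_{n+1})|\le\sqrt{H(X_{n+1})}\,\|g(X)\|_2$ for all $g$.

Thus $(g(X_j))_{j\in J}\mapsto g(X_{n+1})$ is a well-defined functional on a subspace of $\ell_1(J)$. Hahn–Banach gives reproducing weights supported on $J$ with

$$\|c\|_\infty\le\frac{4\sqrt{H(X_{n+1})}}{a^2n}=O_{\mathbb P}(d^m/n).$$

Now $\|c\|_2^2\le n\|c\|_\infty^2$ and $\|c\|_1\le n\|c\|_\infty$. Both $\|c\|_2^2$ and $\lambda$ are therefore $O_{\mathbb P}(d^{2m}/n)$. ∎

**Lemma 9.** *Fix $m\le n$ and put $\tau=\mathbb E[(2|Y|/M)^{2m}\mathbf 1\{|Y|>M\}]$. With probability at least $1-1/n-2n\tau$, we have $\mathcal V\le\int q_++1/n$ for every $q\in\mathcal Q_m$ satisfying*

$$G_{X_{n+1}}q\ge1-\alpha+1/n+3\Delta_m\|q\|_M .$$

*Proof.* Let $\tau(x)$ be the same expectation conditional on $X=x$. With the stated probability, (12) holds, $\max_j|Y_j|\le M$, and $\sum_j\tau(X_j)\le1$. The last assertion uses Markov's inequality.

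Write $c=c^{(m)}$. Integrating the reproducing identity gives $G_{X_{n+1}}q=\sum_jc_jG_{X_j}q$. By (9), replacing $q$ by $\tilde q$ on the right changes it by at most $\|c\|_\infty\|q\|_M\le\Delta_m\|q\|_M$. With (12), this gives

$$\sum_jc_jq(Y_j)\ge G_{X_{n+1}}q-2\Delta_m\|q\|_M .$$

Hence every polynomial in the statement is certified. ∎

**Lemma 10.** *Given $m\ge1$ and $B,\epsilon>0$, there are $\gamma>0$ and a finite set $F\subset\mathcal Q_m$ with the following property. Whenever $Py^{2m}\le B$, some $q\in F$ satisfies $Pq\ge1-\alpha+\gamma$ and $\int q_+\le L_m(P)+\epsilon$.*

*Proof.* Let $\mathcal K$ be the compact closure of the moment vectors, up to order $2m$, of these laws. View $\mu\in\mathcal K$ as a positive functional on polynomials, and define $L_m(\mu)$ by (4). It is finite, as $q=1-ay^2$ is feasible for small $a>0$.

We check that $L_m$ is lower semicontinuous at $\mu$. If $\mu g^2=0$ for a nonzero $g$ of degree at most $m$, then $q=1-Ng^2$ with $N\to\infty$ gives $L_m(\mu)=0$, and the claim is trivial. Otherwise $g\mapsto\mu'g^2$ is uniformly positive definite for $\mu'$ near $\mu$. For feasible $q$, the polynomial $1-q$ is a sum of two squares and $\mu'(1-q)\le\alpha$. The feasible polynomials thus have uniformly bounded coefficients. Passing to a convergent subsequence and applying Fatou's lemma proves the claim.

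For each $\mu$, choose $q_\mu$ with $\mu q_\mu>1-\alpha$ and $\int(q_\mu)_+<L_m(\mu)+\epsilon/2$. Strict feasibility is obtained by replacing a nearly optimal $q$ by $(1-a)q+a$ for small $a>0$. This changes the length arbitrarily little, because $q\to-\infty$ at infinity.

The polynomial $q_\mu$ then works, with a positive margin, on a neighborhood of $\mu$. Take a finite subcover of $\mathcal K$. ∎

*Proof of Theorem 3.* The tail assumption and $M=\log^2n$ give $n\tau\to0$. In either case of the theorem, Lemma 8 gives $\Delta_mM^{2m}\to0$ in probability.

By Markov's inequality, $G_{X_{n+1}}y^{2m}\le B$ with probability at least $1-O(1/B)$, uniformly in $d$. Apply Lemma 10 with $\epsilon/2$. Its finitely many polynomials have $\|q\|_M=O(M^{2m})$. With probability tending to one, all of them therefore satisfy $1/n+3\Delta_m\|q\|_M\le\gamma$. Apply Lemma 9, and then let $B\to\infty$. ∎

### A.4 Proof of Theorem 4 and Corollary 5

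Let $\mathcal D$ be the convex set of laws $\nu$ whose $\chi^2$ divergence $\chi^2(\nu)$ from $\mathcal N(0,1)$ is finite. It contains $\mathcal N(0,1)$ and the uniform laws on intervals. Put $\sigma(x)=\sigma|x|/\sqrt d$.

**Step 1: indistinguishable mixtures.** Fix $\nu\in\mathcal D$ with the same first $2m+1$ moments as $Z$. Fix a test point $x\ne0$ and put $u=x/|x|$. Define $G^x$ by replacing $W$ in (6) with

$$\zeta u+(I-uu^\top)W,\qquad\zeta\sim\nu\ \text{ independent of }W .$$

At a covariate $x'\ne0$, put $\rho=u^\top x'/|x'|$. The standardized response $(Y-b^\top x')/\sigma(x')$ has the law of $\rho\zeta+\sqrt{1-\rho^2}Z$. At $x'=x$, this law is $\nu$.

Let $h_j$ be the orthonormal Hermite polynomials and $a_j=\nu h_j$. Then $a_1=\dots=a_{2m+1}=0$. By Mehler's formula, the standardized response has density $\sum_j\rho^ja_jh_j$ with respect to $\mathcal N(0,1)$. Its $\chi^2$ divergence is

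$$\sum_{j\ge2m+2}a_j^2\rho^{2j}\le\rho^{4m+4}\chi^2(\nu).$$

Under either covariate law, $\mathbb E\rho^{2j}\le(2j-1)!!\,d^{-j}$, uniformly in $x$. The $\chi^2$ divergence between the training samples under $G^x$ and $G^0$ is therefore at most

$$\big(1+O(d^{-2m-2})\big)^n-1=o(1).$$

Their total variation distance tends to zero uniformly in $x$.

**Step 2: validity under $G^x$.** Keep $d$, $n$ and $x$ fixed. Draw $\ell^1,\dots,\ell^N$ from $G^x$ and form the finite mixture $N^{-1}\sum_i\mathcal N(\ell^i(\cdot),\delta^2)$. At each $x'\ne0$, it is a kernel estimate of the density of $G^x_{x'}$. Its expected total variation error tends to zero as $N\to\infty$ and then $\delta\to0$.

By dominated convergence, some finite mixtures approximate both the training law and the response law at $x$ arbitrarily well in total variation. The assumed coverage at $x$ thus also holds under $G^x$.

**Step 3: a limiting profile.** With expectation under $G^0$, define

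$$\psi_d(y)=\mathbb E\big[\mathbf 1_{E_d}\,\varphi\big(b^\top X_{n+1}+\sigma(X_{n+1})y\big)\big].$$

Shrinking $E_d$ if necessary, assume that $\sigma(X_{n+1})=\sigma+o(1)$ uniformly on it. Then

$$\sigma\int\psi_d\le(1+o(1))\,\mathbb E[\mathcal V\mathbf 1_{E_d}].$$

Combine Steps 1 and 2, average over $x$, and use $\mathbb P(E_d^c)\to0$. This gives $\liminf\nu\psi_d\ge1-\alpha$ for every moment-matching $\nu\in\mathcal D$.

Pass to a subsequence that realizes $\liminf\int\psi_d$ and along which $\psi_d\to\psi$ weak-* in $L^\infty$. Then $0\le\psi\le1$ and $\int\psi\le\liminf\int\psi_d$. Every law in $\mathcal D$ has a density, so $\nu\psi\ge1-\alpha$ for all moment-matching $\nu\in\mathcal D$.

**Step 4: duality.** The vectors of the first $2m+1$ moments of laws in $\mathcal D$ form a convex set. The Gaussian vector $\mu_0$ is interior to it. Otherwise a supporting hyperplane would give a nonzero polynomial $g$ with $\mathbb Eg(Z)=0$ and $\nu g\ge0$ for all $\nu\in\mathcal D$. The latter forces $g\ge0$, a contradiction.

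The function

$$\Phi(\mu)=\inf\{\nu\psi:\ \nu\in\mathcal D\text{ has moment vector }\mu\}$$

is finite and convex on this set, so it has a subgradient at $\mu_0$. This gives a polynomial $q$ of degree at most $2m+1$ with

$$\nu q\le\nu\psi\quad\text{for all }\nu\in\mathcal D,\qquad\mathbb Eq(Z)=\Phi(\mu_0)\ge1-\alpha .$$

Uniform laws on shrinking intervals show that $q\le\psi\le1$ almost everywhere. A polynomial bounded above has even degree, so $q\in\mathcal Q_m$. Hence $\int\psi\ge\int q_+\ge L_m$, which proves Theorem 4.

For Corollary 5, both covariate laws are regular, and (6) has uniformly subexponential responses when $|b|$ is bounded. Also $L_m(G^0_X)=\sigma(X)L_m\to\sigma L_m$ in probability. Apply Theorems 3 and 4. ∎

### A.5 Proof of Theorem 6

Constants below depend only on $\alpha$ and, where it appears, $R$.

**Lemma 11.** *For all $m\ge m_0$ and $P\in\mathcal P_R$, there is $q\in\mathcal Q_m$ with*

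$$Pq\ge1-\alpha+\frac1m,\qquad\int q_+\le V^*(P)+\frac Cm,\qquad\|q\|_M\le e^{\sqrt mM/(10R)}\quad\text{for all }M>0 .$$

*Proof.* Let $k(y)$ be the probability density proportional to $(\sin(y/4)/y)^4$. It is even, has finite variance, and has Fourier support in $[-1,1]$. Put $w=\sqrt{2m}/(2e^2R)\le\sqrt m/(10R)$ and $k_w(y)=wk(wy)$.

For an integrable profile $\varphi$, let $\psi=\varphi*k_w$. Then $0\le\psi\le1$ and $\int\psi=\int\varphi$. Bernstein's inequality for band-limited functions gives $|\psi^{(i)}|\le w^i$. The density $p$ of $P$ has $\|p''\|_1\le2R^2$, so

$$|P\psi-P\varphi|\le\|p*k_w-p\|_1\le C/m .$$

Define

$$q(y)=\sum_{i<2m}\frac{\psi^{(i)}(0)}{i!}y^i-\frac{(wy)^{2m}}{(2m)!}.$$

Taylor's theorem gives $0\le\psi(y)-q(y)\le2(wy)^{2m}/(2m)!$. Thus $q\in\mathcal Q_m$ and $\int q_+\le\int\varphi$. Also $\|q\|_M\le e^{wM}$.

Since $Py^{2m}\le(2R\sqrt{2m})^{2m}$ and $(2m)!\ge(2m/e)^{2m}$, we have $P(\psi-q)\le2e^{-2m}$. Therefore $Pq\ge P\varphi-C_1/m$.

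The nondecreasing convex function $\beta\mapsto V_\beta(P)$ is bounded at $1-\alpha/4$, uniformly over $\mathcal P_R$. It is therefore uniformly Lipschitz on $[0,1-\alpha/2]$. For large $m$, we can thus choose $\varphi$ with coverage at least $1-\alpha+(C_1+1)/m$ and length at most $V^*(P)+C/m$. ∎

**Part (a).** The upper bound follows from Lemma 11, using $L_m\le L_1<\infty$ for small $m$.

For the lower bound, let $q$ be feasible for $L_m$, with excess length $\delta=\int q_+-2z<\infty$. Let $f$ be the standard normal density and $I=[-z,z]$. Subtracting the nonnegative number $(\mathbb Eq(Z)-1+\alpha)/f(z)$ from $\delta$ gives

$$\delta\ge\int|q_+-\mathbf 1_I|\,\Big|1-\frac f{f(z)}\Big|+\frac{\mathbb Eq_-(Z)}{f(z)} .$$

For small $h$, we have $|1-f/f(z)|\ge ch$ outside the $h$-neighborhoods of $\pm z$. Hence $\mathbb E|q-\mathbf 1_I|(Z)\le C(h+\delta/h)$. We may assume that $\delta$ is below a small constant, and optimizing $h$ gives

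$$\mathbb E|q-\mathbf 1_I|(Z)\le C\sqrt\delta. \tag{13}$$

Choose a real Schwartz function $\theta$ with $\theta(0)=1$ and Fourier support in $\{1\le|\omega|\le2\}$. Put $g(y)=\theta'(w(y-z))$. As $w\to\infty$,

$$w\,\mathbb E[\mathbf 1_Ig](Z)=\int_{-2zw}^0\theta'(v)f(z+v/w)\,dv\longrightarrow f(z). \tag{14}$$

We show that $q$ is almost orthogonal to $g$. In Gaussian norms, $\|q\|_1\le1+\mathbb E(1-q)(Z)\le2$. Hypercontractivity gives $\|q\|_4\le3^m\|q\|_2$, and Hölder's inequality then gives $\|q\|_2\le9^m\|q\|_1$.

Since $\mathbb Eh_j(Z)e^{i\omega Z}=(i\omega)^je^{-\omega^2/2}/\sqrt{j!}$, Cauchy–Schwarz yields

$$|\mathbb Eq(Z)e^{i\omega Z}|\le\|q\|_2\Big(e^{-\omega^2}\sum_{j\le2m}\frac{\omega^{2j}}{j!}\Big)^{1/2}\le2\cdot18^me^{-\omega^2/4}.$$

Here we used $\sum_{j\le2m}\omega^{2j}/j!\le4^me^{\omega^2/2}$. By Fourier inversion, $|\mathbb E[qg](Z)|\le C18^me^{-w^2/4}$.

Take $w=A\sqrt m$ with $A$ a large constant. The last bound is then at most $f(z)/(4w)$, while (14) gives $\mathbb E[\mathbf 1_Ig](Z)\ge f(z)/(2w)$. As $|g|\le\|\theta'\|_\infty$, we obtain $\mathbb E|q-\mathbf 1_I|(Z)\ge c/\sqrt m$. With (13), this proves $\delta\ge c/m$.

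**Part (b).** Take

$$m=\Big\lfloor\frac{\log n}{64\log(8d+8)}\Big\rfloor,\qquad\eta=n^{-1/5}.$$

For $C$ large, $n\ge(2d)^C$ ensures that $m\ge m_0$ and that $n$ is large. Since $(8d+8)^{3m}\le n^{3/64}$, Lemma 8(a) gives $\Delta_m\le n^{-1/3}$ with probability at least $1-\eta$.

Apply Lemma 11 to $G_{X_{n+1}}$. Since $m\le(\log n)/64$ and $M=8R\sqrt{\log n}$, its polynomial has $\|q\|_M\le n^{1/10}$. Hence $1/n+3\Delta_m\|q\|_M\le1/m$.

Finally, $\|Y\|_{4m}\le4R\sqrt m\le M/2$. Cauchy–Schwarz and the Gaussian tail bound give $\tau\le\mathbb P(|Y|>M)^{1/2}\le n^{-2}$. By Lemma 9,

$$\mathcal V\le V^*(G_{X_{n+1}})+C/m+1/n$$

with probability at least $1-n^{-1/5}-3/n$. This proves (b).

**Part (c).** These data have the law given by (6) with $b=0$ and $\sigma=1$. Apply Theorem 4 with $m=\lfloor\kappa/2\rfloor$. If $m=0$, the lower bound is infinite. Otherwise part (a) gives $L_m\ge2z+c/m\ge2z+c/\kappa$. ∎
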